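# EF-BV Revisited: A Short Proof of Linear Convergence with Biased and Unbiased Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EF-BV algorithm of Condat, Yi and Richtárik (2022) is a distributed method with compressed communication, which contains EF21 and DIANA as special cases. Its main guarantee is linear convergence, under the Polyak–Łojasiewicz (PŁ) condition for smooth problems and under the Kurdyka–Łojasiewicz (KŁ) condition for regularized ones. These two statements have separate proofs. We derive both from one inequality, which is the sum of two estimates with opposite remainders. The rates and Lyapunov functions are the original ones, and the regularized case now allows the same stepsize as the smooth case. The proof is self-contained and avoids an unjustified step in the original KŁ analysis. It also gives the sublinear rate for nonconvex problems.

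## 1 Introduction

When many machines train a model together, sending gradients can cost more than computing them, so the messages are compressed. To still reach an exact solution, every machine can keep an estimate of its gradient and compress only the correction to this estimate. This is the principle of DIANA (Mishchenko et al., 2019), of EF21 (Richtárik et al., 2021), and of their common generalization EF-BV (Condat et al., 2022). This paper simplifies the convergence analysis of EF-BV.

**Problem.** The goal is to

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^n f_i,$$

where $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and every $f_i$ has an $L_i$-Lipschitz gradient. We write $L$ for a Lipschitz constant of $\nabla f$ and $\tilde L^2:=\frac1n\sum_i L_i^2$. Like Condat et al., we assume that the $f_i$ are convex and that $F$ attains its minimum $F^\star$, except in Sect. 5.

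**Prior work: error feedback.** The simplest earlier proof of the EF-BV theorems known to us is the original one. It extends the analysis of Richtárik et al. (2021), from which it imports two lemmas: the descent inequality of Li et al. (2021), and a stepsize bound obtained from a quadratic inequality. With a regularizer, a second argument is needed. It constructs a subgradient at the new iterate and moves $\nabla f$ to that point, which costs an extra error term and a smaller stepsize.

Fatkhullin et al. (2021) analyze proximal EF21 under a different growth condition, see Sect. 4.1. Berg Thomsen et al. (2026) obtain tight rates for EF21 with strongly convex $f_i$ and $R=0$. Neither result contains the EF-BV theorems.

**Prior work: the forward–backward envelope.** For a stepsize $\gamma>0$, define

$$m_x(z):=f(x)+\langle\nabla f(x),z-x\rangle+R(z)+\frac1{2\gamma}\|z-x\|^2,\qquad F_\gamma(x):=\min_z m_x(z).$$

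The function $F_\gamma$ is the envelope of Patrinos and Bemporad (2013). A contraction from $F-F^\star$ to $F_\gamma-F^\star$ is the proximal PŁ condition of Karimi et al. (2016), who show that it is equivalent to the KŁ condition up to constants. Reddi et al. (2016) use this condition with stochastic gradient estimates. We also borrow two standard devices: the three-point inequality (Chen and Teboulle, 1993), and bounding $m_x$ by convexity at a well-chosen point (Nesterov, 2013).

**Motivation and challenge.** The growth condition concerns only $F$, and the compression error concerns only the algorithm. This suggests the following question.

*Can the two be treated separately, in a proof that*

*a. covers the smooth and regularized cases with one computation,*

*b. imports no lemma from earlier analyses,*

*c. loses nothing in the constants?*

**Contributions.** We give such a proof, and compare it with the original one in Tab. 1.

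1. We bound one iteration of EF-BV by $F_\gamma$, without any growth condition (Proposition 2).
2. We deduce the two linear convergence theorems from deterministic bounds on $F_\gamma$, which take one line under PŁ and a few lines under KŁ.
3. We obtain a larger stepsize in the regularized case, and bypass a gap in its original proof (Remark 2).

The Lyapunov function is that of Condat et al. For $R=0$, our two estimates are theirs, normalized so that they cancel. The main structural saving is that the separate analysis of the algorithm for $R\neq0$ disappears.

*Table 1: The two analyses of Theorems 1–3. The constant $K$ is defined in (4).*

| | Condat et al. (2022) | this paper |
|---|---|---|
| descent inequalities | 2 | 1 |
| Lyapunov computations | 3 | 1 |
| lemmas imported from the EF21 analysis | 2 | 0 |
| no quadratic inequality in $\gamma$ to solve | ✗ | ✓ |
| no extra error term caused by $R$ | ✗ | ✓ |
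| stepsize bound for $R\ne0$ | $1/(2L+K)$ | $1/(L+K)$ |

## 2 Compressors and their properties

Let $\eta\in[0,1)$ and $\omega\ge\omega_{\rm av}\ge0$. Following Condat et al. (2022), a random operator $\mathcal C$ on $\mathbb R^d$ belongs to $\mathbb C(\eta,\omega)$ if, for all $e\in\mathbb R^d$,

$$\|\mathbb E[\mathcal C(e)]-e\|\le\eta\|e\|,\qquad \mathbb E\|\mathcal C(e)-\mathbb E[\mathcal C(e)]\|^2\le\omega\|e\|^2. \tag{1}$$

We consider possibly dependent compressors $\mathcal C_1,\dots,\mathcal C_n\in\mathbb C(\eta,\omega)$ such that, for all $e_1,\dots,e_n$,

$$\mathbb E\Big\|\frac1n\sum_i\big(\mathcal C_i(e_i)-\mathbb E[\mathcal C_i(e_i)]\big)\Big\|^2\le\frac{\omega_{\rm av}}n\sum_i\|e_i\|^2. \tag{2}$$

For scaling parameters $\lambda,\nu\in(0,1]$, let

$$r:=(1-\lambda+\lambda\eta)^2+\lambda^2\omega,\qquad r_{\rm av}:=(1-\nu+\nu\eta)^2+\nu^2\omega_{\rm av}.$$

The following bounds are due to Condat et al. They are all we need to know about compression.

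**Proposition 1.** *Let $e_1,\dots,e_n\in\mathbb R^d$, $d_i:=\mathcal C_i(e_i)$ and $G:=\frac1n\sum_i\|e_i\|^2$. Then*

$$\frac1n\sum_i\mathbb E\|e_i-\lambda d_i\|^2\le rG,\qquad \mathbb E\Big\|\frac1n\sum_i(e_i-\nu d_i)\Big\|^2\le r_{\rm av}G. \tag{3}$$

*Proof.* For $\tau\in(0,1]$,

$$\|e_i-\tau\mathbb E[d_i]\|\le(1-\tau)\|e_i\|+\tau\|e_i-\mathbb E[d_i]\|\le(1-\tau+\tau\eta)\|e_i\|.$$

Split each second moment in (3) into a squared mean and a variance. The squared means are bounded by the last display, together with convexity of $\|\cdot\|^2$ for the average. The variances are bounded by (1) and (2). ∎

## 3 The algorithm EF-BV

Starting from $x^0,h_1^0,\dots,h_n^0\in\mathbb R^d$, EF-BV iterates

$$\begin{aligned}
e_i^t&:=\nabla f_i(x^t)-h_i^t,\qquad d_i^t:=\mathcal C_i^t(e_i^t),\qquad h_i^{t+1}:=h_i^t+\lambda d_i^t,\\
g^{t+1}&:=\frac1n\sum_i(h_i^t+\nu d_i^t),\qquad x^{t+1}:=\mathrm{prox}_{\gamma R}(x^t-\gamma g^{t+1}),
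\end{aligned}$$

where $\mathrm{prox}_{\gamma R}(x)$ is the minimizer of $\gamma R+\frac12\|\cdot-x\|^2$. The compressors at iteration $t$ satisfy (1) and (2) and are independent of the past. We write $\mathbb E_t$ for the expectation given this past, and set

$$G^t:=\frac1n\sum_i\|e_i^t\|^2.$$

### 3.1 Constants

Suppose that $r<1$. For a target rate $\rho\in(r,1]$, define

$$p:=1-\sqrt{\frac r\rho}\in(0,1],\qquad K:=\frac{\tilde L}{p}\sqrt{\frac{r_{\rm av}}\rho},\qquad c:=\frac{\gamma\, r_{\rm av}}{2p\rho}. \tag{4}$$

Condat et al. work instead with $s=\sqrt{\rho/r}-1$ and $\theta=s(1+s)r/r_{\rm av}$. Since $s\sqrt r=p\sqrt\rho$ and $(1+s)\sqrt r=\sqrt\rho$, the correspondence is

$$K=\tilde L\sqrt{\frac{r_{\rm av}}r}\,\frac1s,\qquad c=\frac\gamma{2\theta}. \tag{5}$$

The expressions in (4) also make sense when $r$ or $r_{\rm av}$ is zero.

### 3.2 One iteration of EF-BV

**Proposition 2.** *Let $0<\gamma\le\frac1{L+K}$. Whether or not the $f_i$ are convex, we have, for all $t\ge0$,*

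$$\mathbb E_t\big[F(x^{t+1})+c\,G^{t+1}\big]\le F_\gamma(x^t)+\rho\,c\,G^t. \tag{6}$$

*Proof.* Write $x:=x^t$, $x^+:=x^{t+1}$, $\varepsilon:=g^{t+1}-\nabla f(x)$, and

$$a:=\sqrt{r_{\rm av}G^t},\qquad b:=K\sqrt{\mathbb E_t\|x^+-x\|^2}.$$

Since $\varepsilon=-\frac1n\sum_i(e_i^t-\nu d_i^t)$, (3) gives $\mathbb E_t\|\varepsilon\|^2\le a^2$. The proximity operator is nonexpansive, so $b$ is finite.

*The objective.* The point $x^+$ minimizes the $\frac1\gamma$-strongly convex function $m_x+\langle\varepsilon,\cdot\rangle$. Hence, for all $z$,

$$m_x(x^+)\le m_x(z)+\langle\varepsilon,z-x^+\rangle-\frac1{2\gamma}\|z-x^+\|^2\le m_x(z)+\frac\gamma2\|\varepsilon\|^2 .$$

Smoothness gives $F(x^+)\le m_x(x^+)-\frac12(\frac1\gamma-L)\|x^+-x\|^2$, and the stepsize bound gives $\frac1\gamma-L\ge K\ge\gamma K^2$. Minimizing over $z$ and taking expectations, we get

$$\mathbb E_t[F(x^+)]\le F_\gamma(x)+\frac\gamma2(a^2-b^2). \tag{7}$$

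*The control variates.* We have $e_i^{t+1}=(e_i^t-\lambda d_i^t)+\big(\nabla f_i(x^+)-\nabla f_i(x)\big)$. The triangle inequality for the norm $(\frac1n\sum_i\mathbb E_t\|v_i\|^2)^{1/2}$, with (3) and (4), yields

$$\sqrt{\frac{r_{\rm av}}\rho\,\mathbb E_t[G^{t+1}]}\le\sqrt{\frac{r_{\rm av}}\rho}\Big(\sqrt{rG^t}+\tilde L\sqrt{\mathbb E_t\|x^+-x\|^2}\Big)=(1-p)a+pb .$$

The right-hand side is a convex combination, so its square is at most $a^2-p(a^2-b^2)$. Squaring and multiplying by $\frac\gamma{2p}$, we get

$$c\,\mathbb E_t[G^{t+1}]\le\rho\,c\,G^t-\frac\gamma2(a^2-b^2). \tag{8}$$

The sum of (7) and (8) is (6). ∎

## 4 Linear convergence results

The KŁ condition with constant $\mu>0$ is

$$\|\nabla f(x)+u\|^2\ge2\mu\big(F(x)-F^\star\big)\qquad\text{for all }x\in\mathbb R^d,\ u\in\partial R(x). \tag{9}$$

For $R=0$, this is the PŁ condition. In this section, we take

$$\rho:=\frac{r+1}2,\qquad \Psi^t:=F(x^t)-F^\star+c\,G^t.$$

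For this $\rho$, the numbers $s$ and $\theta$ in (5) are the constants $s^\star=\sqrt{\frac{1+r}{2r}}-1$ and $\theta^\star$ of Condat et al. Thus $K=\tilde L\sqrt{r_{\rm av}/r}\,/s^\star$, and $\Psi^t$ is exactly their Lyapunov function. We keep their numbering of the theorems.

**Theorem 1.** *Let $R=0$ and let (9) hold. Run EF-BV with $\lambda,\nu\in(0,1]$ such that $r<1$, and $0<\gamma\le\frac1{L+K}$. Then, for all $t\ge0$,*

$$\mathbb E[\Psi^t]\le\Big(\max\Big(1-\gamma\mu,\ \frac{r+1}2\Big)\Big)^t\,\Psi^0.$$

**Theorem 2.** *Let $R$ be any proper closed convex function and let (9) hold. With $\lambda,\nu,\gamma$ as in Theorem 1, for all $t\ge0$,*

$$\mathbb E[\Psi^t]\le\Big(\max\Big(\frac1{1+\frac12\gamma\mu},\ \frac{r+1}2\Big)\Big)^t\,\Psi^0.$$

The proofs are completed in Appendices A and B.

**Remark 1 (stepsize).** The original Theorem 2 requires $\gamma\le\frac1{2L+K}$, so the statement above contains it.

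**Remark 2 (a step in the original proof).** In proving Theorem 2, Condat et al. reach the inequality $(1+\frac{\gamma\mu}2)(F(x^{t+1})-F^\star)\le F(x^t)-F^\star+Q$, where

$$Q=\frac\gamma2\|g^{t+1}-\nabla f(x^t)\|^2+\Big(\frac L2-\frac1{2\gamma}+\frac{\gamma L^2}2\Big)\|x^{t+1}-x^t\|^2 .$$

They then divide by $1+\frac{\gamma\mu}2$ and leave $Q$ unchanged. This inference needs $Q\ge0$, whereas $Q<0$ whenever the gradient estimate is exact and the iterate moves. Keeping the factor gives the same rate, but for a differently weighted Lyapunov function. Our proof shows that the theorem is true as they stated it.

### 4.1 Implications for EF21

EF21 is the case $\nu=\lambda$. The linear rate of Fatkhullin et al. (2021, Theorem 13) for its proximal version assumes that

$$\gamma^{-2}\big\|x-\mathrm{prox}_{\gamma R}\big(x-\gamma\nabla f(x)\big)\big\|^2\ge2\mu\big(F(x)-F^\star\big).$$

This can fail even for strongly convex $f$. For $f(x)=x^2/2$ and $R(x)=|x|$, the left-hand side equals $x^2/\gamma^2$ near $0$, while $F(x)-F^\star\ge|x|$. This example satisfies (9) with $\mu=1$, so Theorem 2 covers it.

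### 4.2 Implications for DIANA

DIANA is the case $\nu=1$, for which $r_{\rm av}=\eta^2+\omega_{\rm av}$. Theorems 1 and 2 then give the results on DIANA with biased compressors in Appendix B of Condat et al. (2022), again with $L$ in place of $2L$.

## 5 Convergence in the nonconvex case

Proposition 2 does not use convexity of the $f_i$. So it also yields the third theorem of Condat et al., proved in Appendix C.

**Theorem 3.** *Let $R=0$ and $f^{\inf}:=\inf f>-\infty$, with possibly nonconvex $f_i$. Let $\lambda,\nu\in(0,1]$ be such that $r<1$, take $\rho=1$ in (4), and let $0<\gamma\le\frac1{L+K}$. For $t\ge1$, draw $\hat x^t$ uniformly among $x^0,\dots,x^{t-1}$. Then, with $1/\theta=2c/\gamma$,*

$$\mathbb E\|\nabla f(\hat x^t)\|^2\le\frac{2\big(f(x^0)-f^{\inf}\big)}{\gamma t}+\frac{G^0}{\theta t}.$$

We end with a complement, proved in Appendix D and not needed for Theorems 1–3.

**Proposition 3.** *Theorem 2 remains true without convexity of the $f_i$. If $f$ is convex, it holds with $\frac1{1+\gamma\mu}$ in place of $\frac1{1+\gamma\mu/2}$.*

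For rates of the uncompressed proximal gradient method under (9), see Kong et al. (2024) and the preprint arXiv:2612.26582. We claim nothing new in that case.

## References

- D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.
- Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386, 2022.
- L. Condat, K. Yi, and P. Richtárik. EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization. *NeurIPS*, 2022. arXiv:2205.04180.
- I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, and P. Richtárik. EF21 with bells & whistles: Six algorithmic extensions of modern error feedback. arXiv:2110.03294, 2021. Shorter version in *JMLR*, 2025.
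- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016 (version 3 or later).
- Q. Kong, R. Jiang, and Y. He. Linear convergence of the proximal gradient method for composite optimization under the Polyak–Łojasiewicz inequality and its variant. arXiv:2411.11628, 2024.
- Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.
- P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.
- S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900, 2016.
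- P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- *Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality.* arXiv:2612.26582, 2026.

# Appendix

In Appendices A, B and D, we add a constant to the $f_i$ so that $F^\star=0$. We also assume $F(x^0)<\infty$, since otherwise $\Psi^0=\infty$ and there is nothing to prove. It then suffices to find a factor $q$ such that

$$F_\gamma(x)\le q\,F(x)\qquad\text{whenever }F(x)<\infty. \tag{10}$$

Indeed, (6) and (10) give $\mathbb E_t[\Psi^{t+1}]\le\max(q,\rho)\Psi^t$, and induction gives $\mathbb E[\Psi^t]\le\max(q,\rho)^t\Psi^0$.

## A Proof of Theorem 1

For $R=0$, the minimum of $m_x$ is attained at $x-\gamma\nabla f(x)$. By (9),

$$F_\gamma(x)=f(x)-\frac\gamma2\|\nabla f(x)\|^2\le(1-\gamma\mu)F(x).\qquad∎$$

## B Proof of Theorem 2

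We may assume $\gamma\mu\le2$. Otherwise, lowering $\mu$ to $2/\gamma$ preserves (9) and leaves the claimed rate unchanged, because $\rho\ge\frac12$.

Let $z:=\mathrm{prox}_{\frac\gamma2F}(x)$ and $D:=\frac1{2\gamma}\|z-x\|^2$. Then $v:=\frac2\gamma(x-z)$ belongs to $\partial F(z)=\nabla f(z)+\partial R(z)$. Convexity of $f$, condition (9) at $z$, and the subgradient inequality give, respectively,

$$m_x(z)\le F(z)+D,\qquad \frac{\gamma\mu}2F(z)\le\frac\gamma4\|v\|^2=2D,\qquad F(z)+4D=F(z)+\langle v,x-z\rangle\le F(x).$$

Since $1+\frac{\gamma\mu}2\le2$, it follows that

$$\Big(1+\frac{\gamma\mu}2\Big)F_\gamma(x)\le\Big(1+\frac{\gamma\mu}2\Big)\big(F(z)+D\big)\le F(z)+4D\le F(x).\qquad∎$$

## C Proof of Theorem 3

Let $\Psi^k:=f(x^k)-f^{\inf}+c\,G^k\ge0$. With $\rho=1$ and $F_\gamma=f-\frac\gamma2\|\nabla f\|^2$, inequality (6) reads

$$\frac\gamma2\|\nabla f(x^k)\|^2\le\Psi^k-\mathbb E_k[\Psi^{k+1}].$$

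Taking expectations and averaging over $k=0,\dots,t-1$ gives $\mathbb E\|\nabla f(\hat x^t)\|^2\le\frac{2\Psi^0}{\gamma t}$, which is the claim. ∎

## D Proof of Proposition 3

We differentiate the Moreau envelope with respect to its parameter. Chen et al. (2022, Theorem 9) use this idea for differentiable functions. Fix $x$ with $F(x)<\infty$ and, for $\tau>0$, let

$$M(\tau):=\min_z\Big(F(z)+\frac1{2\tau}\|z-x\|^2\Big).$$

The minimum is attained because $F$ is closed and nonnegative. Moreover, $M$ is a finite concave function of $1/\tau$, so it is locally Lipschitz on $(0,\infty)$.

Let $M$ be differentiable at $\tau$, let $z$ be a corresponding minimizer, and set $v:=(x-z)/\tau$. By optimality, $v\in\nabla f(z)+\partial R(z)$. The function $\sigma\mapsto F(z)+\frac1{2\sigma}\|z-x\|^2$ lies above $M$ and touches it at $\tau$, so $M'(\tau)=-\frac12\|v\|^2$. Using $M(\tau)=F(z)+\frac\tau2\|v\|^2$ and (9), we obtain

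$$\frac{d}{d\tau}\Big[(1+\mu\tau)M(\tau)\Big]=\mu F(z)-\frac12\|v\|^2\le0 .$$

This holds almost everywhere, so $(1+\mu\tau)M(\tau)$ is nonincreasing. It is therefore at most $(1+\mu\sigma)M(\sigma)\le(1+\mu\sigma)F(x)$ for every $\sigma\in(0,\tau)$. Letting $\sigma\to0$ gives

$$M(\tau)\le\frac{F(x)}{1+\mu\tau}.$$

Smoothness of $f$ and $\gamma L\le1$ imply $m_x(z)\le F(z)+\frac1\gamma\|z-x\|^2$ for all $z$. Hence $F_\gamma(x)\le M(\gamma/2)$, and (10) holds with $q=\frac1{1+\gamma\mu/2}$.

If $f$ is convex, then $m_x(z)\le F(z)+\frac1{2\gamma}\|z-x\|^2$ for all $z$. Hence $F_\gamma(x)\le M(\gamma)$, and (10) holds with $q=\frac1{1+\gamma\mu}$. ∎
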